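# LEARNING DNF FROM QUANTUM EXAMPLES WITH NOISE ON EVERY QUBIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bshouty and Jackson showed that DNF can be learned in polynomial time from uniform quantum examples. We prove that this remains true when every qubit of every example is depolarized at any constant rate below one. The rates may be unequal and unknown, and they may be so high that the examples contain no entanglement. If each qubit survives with probability at least $\lambda$, then $s$-term DNF is learned to error $\epsilon$ in time $\mathrm{poly}(n)(s/\epsilon)^{O(\log(2/\lambda))}$, using only single-qubit measurements. The order of the exponent is optimal. The algorithm also tolerates persistent classification noise. Our main tool is classical: given samples of an arbitrary distribution on $\{0,1\}^n$ with bits flipped at a constant rate below $1/2$, one can find in polynomial time a list containing every string of noticeable probability. Estimating the probabilities of these strings is known to require $\exp(\Omega(n^{1/3}))$ samples.

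**Key words.** quantum example oracle, decoherence, disjunctive normal form (DNF), population recovery, Fourier transform

**AMS subject classifications.** 68Q32, 68Q12

**1. Introduction.** A quantum example is a superposition of all the labeled instances of a function. Bshouty and Jackson [6] introduced such examples and used them to learn DNF in polynomial time over the uniform distribution. Their algorithm assumes that the $n+1$ qubits of an example arrive intact. The learner cannot ensure this by error correction, because it does not prepare the examples. If each qubit is depolarized with even a small constant probability, the state received has exponentially small fidelity with the intended one. In this paper we ask how much of a quantum example must survive for DNF to remain learnable.

With classical uniform examples, the best known running time for $s$-term DNF is $n^{O(\log(s/\epsilon))}$ [28], and statistical query algorithms provably need superpolynomial time [5]. (See [27] for recent lattice-based evidence on the hardness of learning decision trees from random examples.) Polynomial time is possible with membership queries [18] and with random walks [8]. For quantum examples, Bshouty and Jackson left tolerance of persistent classification noise open; the corresponding problem for membership queries is solved in [19]. Later quantum algorithms for DNF handle noise in the label [3], and states that have noticeable fidelity with the state of a DNF [2]. Neither guarantee covers noise on every qubit. Cross, Smith, and Smolin [9] do treat such noise when the target is a single parity, which can be recovered by a bitwise majority vote. Recent studies of other learning tasks with noisy quantum data include [1, 10].

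We show that there is no noise threshold for learning DNF. For every constant $\lambda>0$, polynomial time suffices when each qubit is independently replaced by a maximally mixed qubit with an unknown probability of at most $1-\lambda$. The same holds for dephasing, and for any fixed invertible single-qubit channel that is known to the learner. Since complete dephasing turns a quantum example into a classical one, any constant amount of coherence per qubit is enough to remove the quasipolynomial cost of the classical algorithms. Under dephasing we also learn majorities of parities, the other class treated in [6]. We prove that this second result cannot extend to depolarizing noise, and that our dependence on $\lambda$ for DNF is optimal up to a constant factor in the exponent.

The difficulty lies in locating the large Fourier coefficients of the target. Fourier sampling now returns strings in which a constant fraction of the bits are wrong. Recovering a distribution from such strings is the *noisy population recovery* problem [14, 29]. It can be solved in polynomial time when the support has polynomial size [12] (see also [23]), but the spectrum of a DNF need not be sparse. For unrestricted support the problem requires $\exp(\Omega(n^{1/3}))$ samples [11, 25]. We prove that *listing* the heavy strings, with false entries allowed, takes only polynomial time for every distribution. A list is enough for learning, because its entries can be checked by measuring further examples in the computational basis.

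Several parts of the algorithm come from earlier work. That large Fourier coefficients suffice for learning DNF is due to Kalai, Samorodnitsky, and Teng [20] and Feldman [15]. Growing candidate sets one element at a time follows [4, 8]. Inverting the noise on a product test function is standard in work on attribute noise and population recovery [7, 11, 24, 25]. The main new ingredient is a convex test for candidate sets that is cheap to evaluate under noise, together with a proof that few sets can pass it (Lemma 6).

**2. Definitions and Notation.**

**2.1. Functions and Function Classes.** Boolean functions map $\{0,1\}^n$ to $\{-1,+1\}$, with $+1$ meaning true. We identify a string with the set of positions in which it is 1, so $|a|$ is the Hamming weight of $a$. The size of a DNF is its number of terms. A function in $\widehat{PT}_1$ of size $s$ is the sign of a sum of $s$ parities or negated parities, where $\mathrm{sign}(0)=+1$.

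A learner is given $n$, a size bound $s$, and $\epsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$ it must output a hypothesis $h$ with $\Pr[h\ne f]\le\epsilon$ under the uniform distribution. Logarithms written $\log$ are to base 2, and $\|\cdot\|$ is the Euclidean norm. Real arithmetic is carried out to polynomially many bits.

**2.2. The Fourier Transform.** Let $\chi_a(x)=(-1)^{a\cdot x}$ and $\hat g(a)=\mathbf E[g\chi_a]$. A *table* is a real function on $\{0,1\}^n$ presented by listing its nonzero values. We use the following form of the Goldreich–Levin and Kushilevitz–Mansour algorithm `KM` [16, 22] (see [17] for real-valued functions). Given the ability to evaluate $g:\{0,1\}^n\to[-1,1]$, it runs in time $\mathrm{poly}(n,1/\theta,\log(1/\delta))$ and, with probability $1-\delta$, outputs a table within $\theta$ of $\hat g$ at every point. We apply `KM` only to functions that the learner has built itself.

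**2.3. Noisy Samples.** Let $\mu$ be a distribution on $\{0,1\}^n$ and let $0<\lambda\le1$. A *$\lambda$-noisy sample* of $\mu$ is obtained by drawing $x$ from $\mu$ and flipping each bit independently with probability $(1-\lambda)/2$. The resulting string $y$ satisfies $\mathbf E[(-1)^{y_i}\mid x]=\lambda(-1)^{x_i}$.

**3. The Noisy Quantum Example Oracle.** Number the label qubit 0 and the instance qubits $1,\dots,n$. Write $X_i,Z_i$ for the Pauli operators on qubit $i$, and $Z_a=\prod_{i\in a}Z_i$. With $b(x)=(1-f(x))/2$, the uniform quantum example of $f$ is

$$
|\psi_f\rangle=2^{-n/2}\sum_x|b(x),x\rangle
=\frac1{\sqrt2}\,|+\rangle|+\rangle^{\otimes n}+\frac1{\sqrt2}\,|-\rangle\sum_a\hat f(a)\,Z_a|+\rangle^{\otimes n}. \tag{3.1}
$$

A *noisy quantum example oracle* prepares this state, sends each qubit $i$ through a channel $\mathcal N_i$, and returns the result. The channels act independently and are the same on every call.

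DEFINITION 1. *A channel on one qubit has* visibility $\lambda$ *if, for each $O\in\{X,Z\}$, some $\pm1$-valued measurement of its output has expectation $\lambda\,\mathrm{tr}(O\rho)$ on every input state $\rho$.*

Viewed as a measurement of the input, such a measurement has operators $(I\pm\lambda O)/2$. It therefore acts as an ideal measurement of $O$ whose outcome is flipped with probability $(1-\lambda)/2$. Flips on different qubits are independent, even when the qubits are entangled.

We consider three kinds of noise. In each case the learner knows $\lambda$.

- **Depolarizing noise.** $\mathcal N_i(\rho)=\lambda_i\rho+(1-\lambda_i)I/2$, for unknown $\lambda_0,\dots,\lambda_n\in[\lambda,1]$.
- **Dephasing noise.** $\mathcal N_i(\rho)=\lambda_i\rho+(1-\lambda_i)\,\mathrm{diag}(\rho)$, for unknown $\lambda_0,\dots,\lambda_n\in[\lambda,1]$.
- **Known noise.** The $\mathcal N_i$ are arbitrary channels of visibility $\lambda$, and the learner can perform the measurements of Definition 1.

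Depolarizing noise scales both $X_i$ and $Z_i$ by $\lambda_i$. Dephasing scales $X_i$ by $\lambda_i$ and leaves $Z_i$ unchanged. Every channel that is injective as a linear map has positive visibility, since $X$ and $Z$ then lie in the range of its adjoint. This includes erasure and amplitude damping at any rate below one.

Depolarizing with $\lambda_i=1/3$ is the same as measuring the qubit in a random Pauli basis and forwarding the resulting eigenstate. Thus if all $\lambda_i\le1/3$, the examples are mixtures of product states.

We need three facts about the noiseless state. The first is the Fourier sampling of [6]. The other two will let the oracle calibrate itself.

LEMMA 2. *The following hold in the state $|\psi_f\rangle$, for every Boolean $f$.*

*1) Measuring $X_1,\dots,X_n$, and recording $-1$ as the bit 1, gives the distribution $\mu_f(a)=\frac12\hat f(a)^2+\frac12\mathbf 1[a=0^n]$.*

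*2) $\langle X_i\rangle+\langle X_0X_i\rangle=1$ for every $i\ge1$.*

*3) $\langle Z_0Z_a\rangle=\hat f(a)$, and $\langle Z_0Z_aX_i\rangle=\hat f(a)$ for every $i\ge1$ outside $a$.*

**Proof:** The vectors $Z_a|+\rangle^{\otimes n}$ form the joint eigenbasis of $X_1,\dots,X_n$, so 1) can be read from (3.1). The operator $I+X_0$ is twice the projection onto the first summand of (3.1), and $X_i$ fixes that summand. This gives 2). Finally, $Z_0$ exchanges $|+\rangle$ and $|-\rangle$, so for a Hermitian operator $O$ on the instance qubits,

$$\langle Z_0O\rangle=\mathrm{Re}\sum_{a'}\hat f(a')\,\langle+|^{\otimes n}\,O\,Z_{a'}|+\rangle^{\otimes n}.$$

For $O=Z_a$ and for $O=X_iZ_a$, the right side is $\hat f(a)$. □

**4. Learning DNF from Large Fourier Coefficients.** In this section we review how a hypothesis is built from approximate Fourier coefficients [15, 20], using the boosting-like iteration of [15, 26]. We include proofs because our coefficients will be known only up to a common positive factor. Throughout the section, $A=2s+1$ and $\theta=\epsilon/(14A)$.

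LEMMA 3. *Let $f$ be a DNF of size $s$ and $d=\lceil\log(8s/\epsilon)\rceil$, or let $f\in\widehat{PT}_1$ have size $s$ and $d=n$. There is a real function $P$ of Fourier degree at most $d$ such that $\sum_a|\hat P(a)|\le A$, $fP\ge-1$ everywhere, and $\Pr[fP<1]\le\epsilon/8$.*

**Proof:** For a DNF, let $P=2\sum_t t-1$, where $t$ ranges over the $\{0,1\}$-valued terms of length at most $d$. The absolute values of the Fourier coefficients of a term sum to at most 1. We have $fP\ge1$ unless $x$ satisfies a long term and no short one. In that case $fP=-1$, and this has probability at most $s2^{-d}$. If $f$ is the sign of a sum $S$ of signed parities, take $P=2S+1$. □

Let $\mathrm{clip}(z)$ be the point of $[-1,1]$ nearest to $z$. The procedure `FIT` in Figure 4.1 tries to match a given table by a bounded function.

> **Invocation:** `FIT`$(c,d,\theta)$
> **Input:** a table $c$; degree bound $d$; $\theta>0$
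> **Output:** a function $g$ with values in $[-1,1]$, or failure
>
> 1. $H\leftarrow0$.
> 2. Repeat steps 3–5 at most $\lceil\theta^{-2}\rceil+1$ times, and then fail.
> 3. Let $g=\mathrm{clip}(H)$. Use `KM` to find a table $\tilde g$ within $\theta$ of $\hat g$.
> 4. If $|c(a)-\tilde g(a)|\le4\theta$ whenever $|a|\le d$, return $g$.
> 5. Otherwise choose a violating $a$ and add $\theta\,\mathrm{sign}(c(a)-\tilde g(a))\chi_a$ to $H$.

FIG. 4.1. *Fitting a bounded function to a table of coefficients.*

LEMMA 4. *Let $f$ and $d$ be as in Lemma 3. Suppose we are given $\beta_0>0$ and a table $c$ such that, for some unknown $\beta\in[\beta_0,1]$,*

$$|c(a)-\beta\hat f(a)|\le\beta\theta\qquad\text{whenever }|a|\le d. \tag{4.1}$$

*Then with probability $1-\delta$ we can find a majority of parities $h$ with $\Pr[h\ne f]\le\epsilon$. The time is polynomial in $n$, $1/\theta$, $1/\beta_0$, $\log(1/\delta)$, and the length of the table.*

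**Proof:** Run `FIT`$(\gamma c,d,\theta)$ for each $\gamma\in\{1,1+\theta,1+2\theta,\dots\}$ up to $1/\beta_0$. Take the largest $\gamma$ for which it succeeds, and output $h=\mathrm{sign}(g)=\mathrm{sign}(H)$. We may assume that all calls to `KM` are correct.

Some grid point $\gamma^*$ has $1-\theta\le\gamma^*\beta\le1$, and then $|\gamma^*c(a)-\hat f(a)|\le2\theta$ whenever $|a|\le d$. We first show that the run for $\gamma^*$ succeeds. Put $\phi(z)=\int_0^z\mathrm{clip}(v)\,dv$ and

$$\Phi=\mathbf E[\phi(H)-fH]+\tfrac12 .$$

Initially $\Phi=1/2$, and always $\Phi\ge0$ because $\phi(z)\ge|z|-1/2$. If step 5 adds $\theta\sigma\chi_a$, then $\sigma(\hat f(a)-\hat g(a))>\theta$. Since clip is 1-Lipschitz, $\Phi$ changes by at most

$$-\theta\sigma(\hat f(a)-\hat g(a))+\theta^2/2<-\theta^2/2.$$

So fewer than $\theta^{-2}$ updates occur.

The selected $\gamma$ therefore satisfies $\gamma\beta\ge1-\theta$. Its function $g$ has $|\hat g(a)-\gamma\beta\hat f(a)|\le(5+\gamma\beta)\theta$ whenever $|a|\le d$. By Lemma 3, $A\theta\le1-\epsilon/4\le\mathbf E[Pf]\le A$. Hence

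$$\mathbf E[Pg]\ \ge\ \gamma\beta\,(\mathbf E[Pf]-A\theta)-5A\theta\ \ge\ \mathbf E[Pf]-7A\theta .$$

Since $|g|\le1$, we have $P(f-g)=fP\,|f-g|$. Using Lemma 3 again,

$$\Pr[h\ne f]\le\mathbf E|f-g|\le\mathbf E[P(f-g)]+4\Pr[fP<1]\le7A\theta+\epsilon/2=\epsilon.\qquad\square$$

**5. Finding Heavy Strings from Noisy Samples.** This section is entirely classical. We are given $\lambda$-noisy samples of an arbitrary distribution $\mu$ and a threshold $\theta\in(0,1]$. We want a short list containing every $a$ with $\mu(a)\ge\theta$. We begin with strings of weight at most $d$.

A natural plan is to grow sets $T$ one element at a time, keeping those with $\Pr_\mu[T\subseteq x]\ge\theta$. This probability involves only $|T|$ bits, so it can be estimated under noise. Unfortunately, too many sets survive. For example, the OR of $m$ disjoint parities of length $m$ is a DNF of size $s=m2^{m-1}$. Its Fourier distribution gives the set of all $m^2$ variables the same probability as each of the $m$ parities. Every $m$-element subset of these variables is therefore kept, and there are $s^{\Omega(\log\log s)}$ of them.

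We could suppress large sets $x$ by requiring many bits outside $T$ to be zero, but each such requirement multiplies the variance by a constant. We will instead damp each bit slightly. The logarithm of the variance then grows only *quadratically* in the amount of damping.

**5.1. Damped frequencies.** For $T\subseteq\{1,\dots,n\}$ and a nonnegative vector $u$, let

$$W(T,u)=\mathbf E_{x\sim\mu}\big[\mathbf 1[T\subseteq x]\,e^{-u\cdot x}\big].$$

This function takes values in $[0,1]$, is convex in $u$, and does not increase when $T$ grows. For every $i$,

$$\frac{\partial W(T,u)}{\partial u_i}=-W(T\cup\{i\},u). \tag{5.1}$$

DEFINITION 5. *Fix $R>0$ and $\tau\in(0,1]$. Let $U=\{u\in\mathbf R^n:u\ge0,\ \|u\|\le R\}$ and $G(T)=\min_{u\in U}W(T,u)$. The set $T$ is* frequent *if $G(T)\ge\tau$.*

Subsets of frequent sets are frequent. The next bound holds for every $\mu$ and does not depend on $n$.

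LEMMA 6. *The number of frequent sets of size $j$ is at most*

$$\frac1{\tau^2\,j!}\left(\frac{2\ln(e/\tau)}{R}\right)^{2j}.$$

**Proof:** Put $\kappa=2\ln(e/\tau)/R^2$ and

$$F(T)=\min_{u\in U}\ e^{\kappa\|u\|^2/2}\,W(T,u).$$

Let $T$ be frequent. Then $\tau\le F(T)\le W(T,0)\le1$. When $\|u\|=R$, the expression being minimized is at least $(e/\tau)\tau>1$. A minimizer $u$ therefore has $\|u\|<R$, and any of its coordinates can be increased slightly without leaving $U$. So every partial derivative of the expression at $u$ is nonnegative. By (5.1), this says that

$$W(T\cup\{i\},u)\le\kappa u_i\,W(T,u).$$

Using this same $u$ in the definition of $F(T\cup\{i\})$ gives $F(T\cup\{i\})\le\kappa u_iF(T)$. Squaring and summing,

$$\sum_{i\notin T}F(T\cup\{i\})^2\le(\kappa R)^2F(T)^2. \tag{5.2}$$

Let $S_j$ be the sum of $F(T)^2$ over the frequent sets of size $j$. Each frequent set of size $j+1$ extends exactly $j+1$ frequent sets of size $j$. Thus (5.2) gives $(j+1)S_{j+1}\le(\kappa R)^2S_j$. As $S_0\le1$, we obtain $S_j\le(\kappa R)^{2j}/j!$. Each frequent set contributes at least $\tau^2$ to this sum. □

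From now on we set

$$\ell=d+\ln(1/\theta)+2,\qquad R=\lambda\sqrt\ell,\qquad\tau=e^{1-2\ell}.$$

If $\mu(a)\ge\theta$, $|a|\le d$, and $T\subseteq a$, then the Cauchy–Schwarz inequality gives

$$G(T)\ge\theta e^{-R\sqrt d}\ge e^{2-\ell}e^{-\ell}>2\tau. \tag{5.3}$$

By Lemma 6, the number of frequent sets of size at most $d$ is at most

$$\tau^{-2}\sum_{j\le d}\frac{(16\ell/\lambda^2)^j}{j!}\ \le\ M:=e^{5\ell}(4/\lambda)^{2d}. \tag{5.4}$$

**5.2. Testing a set under noise.** With this choice of $R$, the test in Definition 5 is affordable.

LEMMA 7. *For $|T|\le d$, the value $G(T)$ can be estimated within $\tau/2$, with probability $1-\delta$, from $\lambda$-noisy samples in time $\mathrm{poly}(n,1/\theta,(2/\lambda)^{d+1},\log(1/\delta))$.*

**Proof:** We first estimate $W(T',u)$ for $|T'|\le d+1$ and $u\in U$. Its integrand is a product $\prod_iw_i(x_i)$ of factors with values in $[0,1]$. Write $w_i(x_i)=p_i+q_i(-1)^{x_i}$. Then $|q_i|\le1/2$ for $i\in T'$, and $|q_i|=(1-e^{-u_i})/2\le u_i/2$ otherwise. Given a noisy sample $y$, form

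$$Y=\prod_{i=1}^n\big(p_i+q_i(-1)^{y_i}/\lambda\big).$$

Conditioned on $x$, the factors are independent. The $i$th has mean $w_i(x_i)$ and second moment $w_i(x_i)^2+q_i^2(\lambda^{-2}-1)\le1+q_i^2/\lambda^2$. Therefore $\mathbf E[Y]=W(T',u)$ and

$$\mathbf E[Y^2]\le(2/\lambda^2)^{d+1}e^{\|u\|^2/(4\lambda^2)}\le V:=(2/\lambda^2)^{d+1}e^{\ell/4}.$$

A median of means estimates $W(T',u)$ within $\xi$, with failure probability $\delta'$, from $O(V\xi^{-2}\log(1/\delta'))$ samples.

Now minimize $W(T,\cdot)$ by projected gradient descent, using fresh samples for each estimate. By (5.1), at any $u^t\in U$ we can find $v^t\in[-1,0]^n$ within $\xi$ of the gradient in every coordinate. Start with $u^1=0$, and for $N$ steps let $u^{t+1}$ be the projection of $u^t-\alpha v^t$ onto $U$, where $\alpha=R/\sqrt{nN}$. (To project, replace negative coordinates by zero and then rescale if necessary.) If $u^*$ minimizes $W(T,\cdot)$ on $U$, then

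$$\|u^{t+1}-u^*\|^2\le\|u^t-u^*\|^2-2\alpha\,v^t\cdot(u^t-u^*)+\alpha^2n.$$

Summing over $t$ and using convexity,

$$G(T)\le\min_{t\le N}W(T,u^t)\le G(T)+R\sqrt{n/N}+2R\sqrt n\,\xi .$$

Estimate each $W(T,u^t)$ within $\xi$ and return the least estimate. Taking $N=\lceil16nR^2/\tau^2\rceil$ and $\xi=\tau/(8R\sqrt n+4)$ makes the total error at most $\tau/2$. All of $V$, $N$, and $1/\xi$ are within the stated bound. □

> **Invocation:** `LIST`$(\mu,\lambda,d,\theta)$
> **Input:** $\lambda$-noisy samples of $\mu$; weight bound $d$; threshold $\theta$
> **Output:** with high probability, a list containing every $a$ with $|a|\le d$ and $\mu(a)\ge\theta$
>
> 1. To *test* $T$, estimate $G(T)$ within $\tau/2$, and *keep* $T$ if the estimate is at least $3\tau/2$.
> 2. Test the empty set.
> 3. For $j=1,\dots,d$, test every set of size $j$ that contains a kept set of size $j-1$.
> 4. Return the kept sets. If more than $M$ sets are ever kept, stop and return the empty list.

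FIG. 5.1. *Listing the heavy strings of low weight.*

THEOREM 8. *For every distribution $\mu$, with probability $1-\delta$,* `LIST` *returns at most $M$ strings, among them every $a$ with $|a|\le d$ and $\mu(a)\ge\theta$. It runs in time $\mathrm{poly}(n,1/\theta,(2/\lambda)^{d+1},\log(1/\delta))$.*

**Proof:** At most $1+nM$ sets are tested, so by Lemma 7 we can make all estimates correct with probability $1-\delta$. Every kept set is then frequent, and by (5.4) the procedure does not stop early. By (5.3) and induction on size, every subset of a string $a$ with $|a|\le d$ and $\mu(a)\ge\theta$ is kept. □

**5.3. Strings of arbitrary weight.** Adding a fixed string $z$ modulo 2 to all samples lets `LIST` search the Hamming ball of radius $d$ about $z$. It remains to find a few balls of logarithmic radius that cover the heavy strings. We do this one prefix at a time, as in [14, 22]. The method of selecting centers is related to the list reduction of [13].

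THEOREM 9. *Given $\lambda$-noisy samples of any distribution $\mu$ on $\{0,1\}^n$, one can find, with probability $1-\delta$, a list containing every $a$ with $\mu(a)\ge\theta$ in time*

$$(2n/\theta)^{O(\lambda^{-2}\log(2/\lambda))}\,\mathrm{poly}(\log(1/\delta)).$$

**Proof:** Let $r=\lceil1+4n/\theta\rceil$ and $d=\lceil2\lambda^{-2}\ln(2r)\rceil$, and let $M$ be given by (5.4). Call a string of length $j$ *heavy* if it has probability at least $\theta$ under the marginal of $\mu$ on the first $j$ bits. We construct lists $L_j$, of size at most $rM$, containing all heavy strings of length $j$. The list $L_0$ consists of the empty string.

Given $L_{j-1}$, the set $L'=L_{j-1}\times\{0,1\}$ contains all heavy strings of length $j$. Draw $N$ fresh noisy samples and truncate them to $j$ bits. Begin with the set of centers $C=\{0^j\}$. While some $z\in L'$ is strictly closer than every current center to at least $\theta N/4$ of the samples, add $z$ to $C$. The sum of the distances from the samples to their nearest centers is initially at most $nN$, and each addition lowers it by at least $\theta N/4$. So the process ends with $|C|\le r$.

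We claim that every heavy string is then within distance $d$ of a center. Fix a heavy $a$ and a set $C'\subseteq L'\cup\{0^j\}$ of at most $r$ strings, all at distance greater than $d$ from $a$. A sample originates from $a$ with probability at least $\theta$. Given this, and for a fixed $z\in C'$, apply Hoeffding's inequality to the positions where $a$ and $z$ differ. The sample fails to be strictly closer to $a$ than to $z$ with probability at most $e^{-\lambda^2d/2}\le1/(2r)$.

Each sample is therefore strictly closer to $a$ than to all of $C'$ with probability at least $\theta/2$. By the Chernoff bound, at least $\theta N/4$ samples have this property, except with probability $e^{-\theta N/16}$. There are at most $(2rM+2)^{r+1}$ pairs $(a,C')$. Thus

$$N=O\big(\theta^{-1}(r\log(rM)+\log(n/\delta))\big)$$

samples give the conclusion for all pairs at once, except with probability $\delta/(2n)$. On this event the process cannot end while a heavy string is farther than $d$ from all centers, which proves the claim.

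Run `LIST` around each center with confidence parameter $\delta/(2nr)$, and let $L_j$ be the union of the results. It has at most $rM$ entries and contains every heavy string of length $j$. We output $L_n$. The time bound follows from Theorem 8 and the value of $d$. □

**6. Learning DNF from a Noisy Quantum Example Oracle.** We now return to quantum examples. The next theorem is a Goldreich–Levin theorem for the noisy oracle, and it makes no assumption about the target.

THEOREM 10. *Let $f$ be any Boolean function and let $\theta\in(0,1]$. Each of the following can be done with probability $1-\delta$.*

*1) Under depolarizing, dephasing, or known noise, compute a table satisfying (4.1) for some $\beta\in[\lambda^{d+1},1]$, in time $\mathrm{poly}(n,1/\theta,(2/\lambda)^{d+1},\log(1/\delta))$.*

*2) Under dephasing noise, compute a table within $\theta$ of $\hat f$ at every point, within the time bound of Theorem 9.*

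**Proof:** We first list the large coefficients and then estimate them.

*Listing.* If $|\hat f(a)|\ge\theta$, then $\mu_f(a)\ge\theta^2/2$. Under known noise, Lemma 2 supplies $\lambda$-noisy samples of $\mu_f$, and we apply Theorem 8.

Under depolarizing or dephasing noise, we must first equalize the unknown rates. Let $m_i$ and $m_i'$ be the expectations of $X_i$ and $X_0X_i$ in the noisy state. They are $\lambda_i$ and $\lambda_0\lambda_i$ times their noiseless values, so part 2) of Lemma 2 gives

$$\lambda_i=m_i+m_i'/\lambda_0\qquad(1\le i\le n). \tag{6.1}$$

Only the single number $\lambda_0$ has to be guessed.

Let $t$ bound the running time of the listing algorithm (Theorem 8 for part 1, Theorem 9 for part 2) with threshold $\theta^2/2$ and failure probability $1/10$. Put $\xi=1/(30nt)$, and estimate all $m_i$ and $m_i'$ within $\xi\lambda^2$. Try every value of $\lambda_0$ on a grid of spacing $\xi\lambda^2$ in $[\lambda,1]$. For each, compute $\tilde\lambda_i$ from (6.1) and move it to the nearest point of $[\lambda,1]$. Then run the listing algorithm for at most $t$ steps on outcomes of $X$ measurements, after flipping bit $i$ once more with probability $(1-\lambda/\tilde\lambda_i)/2$.

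At the grid point nearest the true $\lambda_0$, we have $|\tilde\lambda_i-\lambda_i|\le3\xi$ for all $i$. Bit $i$ then has correlation $\lambda\lambda_i/\tilde\lambda_i$ with its noiseless value, and this is within $3\xi$ of $\lambda$. The samples used in that run are within total variation distance $3\xi nt\le1/10$ of $\lambda$-noisy samples of $\mu_f$. Hence the run succeeds with probability at least $4/5$. Repeat all runs $O(\log(1/\delta))$ times, and let $L$ be the union of the lists.

*Estimating.* For $a\in L$, measure $Z$ on the label and on the qubits of $a$, and multiply the outcomes. Call the mean of this product $\omega(a)$. Under dephasing, $\omega(a)=\hat f(a)$. Under known noise, $\omega(a)=\lambda^{|a|+1}\hat f(a)$. In both cases we estimate $\hat f(a)$ within $\theta$ for $a\in L$, and set $c(a)=0$ elsewhere. This gives the result with $\beta=1$.

Under depolarizing noise,

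$$\omega(a)=\lambda_0\Big(\prod_{i\in a}\lambda_i\Big)\hat f(a).$$

Put $\theta_1=\lambda^{d+1}\theta$. Estimate each $\omega(a)$ within $\theta_1/4$, and retain $a$ if the estimate has absolute value at least $3\theta_1/4$. Every $a$ with $|a|\le d$ and $|\hat f(a)|\ge\theta$ is retained, and every retained $a$ has $|\omega(a)|\ge\theta_1/2$. If nothing is retained, the zero table satisfies (4.1). Otherwise let $a^*$ be the intersection of the retained sets.

For each instance qubit $i\notin a^*$, some retained $a$ omits $i$. By part 3) of Lemma 2, the noisy expectation of $Z_0Z_aX_i$ is $\lambda_i\omega(a)$. Dividing by $\omega(a)$ determines $\lambda_i$ to any accuracy $\zeta$, at a cost polynomial in $1/(\zeta\theta_1)$. For every retained $a$,

$$\frac{\omega(a)}{\prod_{i\in a\setminus a^*}\lambda_i}=\beta\hat f(a),\qquad\text{where }\beta=\lambda_0\prod_{i\in a^*}\lambda_i\in[\lambda^{d+1},1].$$

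The denominator is at least $\lambda^d$, so we can estimate the left side within $\theta_1\le\beta\theta$ in the time allowed. Let $c(a)$ be this estimate for retained $a$, and zero otherwise. Then (4.1) holds. □

We now combine this theorem with Lemma 4, taking $\theta=\epsilon/(14(2s+1))$. For DNF we use part 1) with $d=\lceil\log(8s/\epsilon)\rceil$ and $\beta_0=\lambda^{d+1}$. Since $(2/\lambda)^{d+1}=(s/\epsilon)^{O(\log(2/\lambda))}$, we obtain our main result.

THEOREM 11. *Under depolarizing, dephasing, or known noise, DNF of size $s$ is learnable with respect to the uniform distribution from a noisy quantum example oracle in time*

$$\mathrm{poly}(n,\log(1/\delta))\cdot(s/\epsilon)^{O(\log(2/\lambda))}.$$

Using part 2) instead, with $d=n$ and $\beta_0=1$, gives the following.

THEOREM 12. *Under dephasing noise with any constant $\lambda>0$, $\widehat{PT}_1$ is learnable with respect to the uniform distribution in polynomial time, by a hypothesis that is a majority of polynomially many parities.*

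The learner measures each qubit separately and uses only $n+2$ settings: $X$ on all qubits, $Z$ on all qubits, and $X$ on one instance qubit with $Z$ on the rest. All the data can be collected in advance, and the remaining computation is classical.

Next suppose that the labels are also subject to *persistent classification noise*. That is, the oracle is built from a function $f'$ obtained by negating each value of $f$ independently with probability $\eta$, once and for all. The learner knows only a bound $\eta\le\eta_0<1/2$. The domain must now be reasonably large, since otherwise even the full truth table of $f'$ may fail to identify $f$.

THEOREM 13. *Put $\nu=1-2\eta_0$. Theorems 11 and 12 continue to hold with persistent classification noise, at the cost of a factor polynomial in $1/\nu$, provided that*

$$2^n\ge C_0\,\big(s/(\epsilon\nu)\big)^2\big(n+\log(1/\delta)\big)$$

*for a sufficiently large absolute constant $C_0$. The probability of success includes the choice of $f'$.*

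**Proof:** By Hoeffding's inequality and a union bound, every Fourier coefficient of $f'$ is within $\nu\theta/2$ of the corresponding coefficient of $(1-2\eta)f$, except with probability $2^{n+1}\exp(-2^n\nu^2\theta^2/8)\le\delta/2$. Apply Theorem 10 to $f'$ with accuracy $\nu\theta/2$. For $|a|\le d$, the resulting table satisfies

$$|c(a)-\beta(1-2\eta)\hat f(a)|\le\beta\nu\theta\le\beta(1-2\eta)\theta.$$

This is (4.1) with the unknown factor $\beta(1-2\eta)$. Lemma 4 applies once $\beta_0$ is multiplied by $\nu$. □

**7. Noisy Oracle vs. Noiseless Oracle.** Depolarizing noise does have a price. The following bound holds even for learners that use unlimited computation and measure many examples jointly.

THEOREM 14. *Suppose every qubit is depolarized with $\lambda_i=\lambda$, and let $\epsilon<1/2$ and $\delta\le1/3$. Learning DNF of size $s\le2^{n-1}$ requires at least $\frac13s^{\log(1/\lambda)}$ examples. Learning $\widehat{PT}_1$, even of size one, requires at least $\frac13\lambda^{-n}$ examples.*

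**Proof:** Consider the targets $\chi_a$ and $-\chi_a$, where $|a|=k$. No hypothesis has error below $1/2$ for both, so a learner distinguishes them with probability at least $2/3$. By (3.1), their example states are $(|v\rangle\pm|w\rangle)/\sqrt2$, where $|v\rangle=|+\rangle^{\otimes(n+1)}$ and $|w\rangle=Z_0Z_a|v\rangle$. The density matrices differ by $|v\rangle\langle w|+|w\rangle\langle v|$.

The operator $|v\rangle\langle w|$ is a tensor product with $k+1$ factors equal to $|+\rangle\langle-|$. The noise multiplies each of these traceless factors by $\lambda$, and it maps each remaining factor to a density matrix. So the two noisy examples have trace distance at most $\lambda^{k+1}$, and $t$ copies have trace distance at most $t\lambda^{k+1}$. This must be at least $1/3$.

Both targets have DNFs with $2^{k-1}$ terms. Taking $k=\lfloor\log s\rfloor+1$ gives the first bound, and $k=n$ gives the second. □

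Thus the exponent in Theorem 11 has the optimal order as $\lambda$ tends to zero, and Theorem 12 is false for depolarizing noise at every constant positive rate.

**8. Concluding Remarks.** We have shown that the efficient learning of DNF from quantum examples survives independent depolarization or dephasing at any constant rate below one. It requires neither entanglement in the states received nor quantum memory in the learner. The two classes learned in [6] behave differently: both survive dephasing, but only DNF survives depolarization.

Theorem 9 may be useful elsewhere. It implies that any experiment producing an efficiently verifiable string with inverse-polynomial probability can tolerate independent readout errors at a known constant rate below $1/2$. The overhead is polynomial, and no encoding is needed.

Our model has limits. The noise is independent across qubits and acts on the completed example, so arbitrary faults inside a circuit computing $f$ are not covered. We have also made no attempt to optimize the degrees of the polynomials. Finally, Theorem 14 does not apply to dephasing, under which polynomially many examples always contain enough information. It remains open whether the running time must then grow as $s^{\Omega(\log(1/\lambda))}$ as the examples approach classical ones.
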